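# Maps of Restrictions for Behaviourally Correct Learning from Computable Texts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doskoč and Kötzing determined the pairwise relations, or *maps*, of the common restrictions on behaviourally correct language learners. They found that monotone learning implies non-U-shaped learning, and that cautious, semantically conservative and set-driven learning coincide. We ask whether this remains true if learners only have to succeed on *computable* texts.

It does not. We determine the complete maps for set-driven, partially set-driven and Gold-style learning from computable texts, and we obtain three different maps. In each of them, monotone learning no longer implies non-U-shaped learning, and cautious learners are strictly more powerful than semantically conservative ones. The order of the data also becomes essential: a cautious Gold-style learner can learn a class that no partially set-driven learner learns.

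**Keywords:** Language Learning in the Limit · Behaviourally Correct Learning · Computable Texts · Map.

## 1 Introduction

**Motivation** In Gold's model of language learning [10], a computable learner reads a *text*, that is, a listing of a recursively enumerable language, and outputs a program after each datum. An *explanatory* learner must converge to one correct program. A *behaviourally correct* (**Bc**) learner only needs almost all of its programs to be correct [5,13].

Doskoč and Kötzing [8] completed the maps of the usual restrictions on **Bc**-learners. They showed that every monotonically learnable class can be learned without U-shapes. They also showed that cautious, target-cautious, weakly monotone, semantically conservative and semantically witness-based learners all have exactly the power of set-driven learners. Moreover, unrestricted **Bc**-learners do not need the order of the data [6].

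A basic tool behind these results is the existence of **Bc**-locking sequences. It is proved by assembling the errors of a learner into a text, and this text need not be computable. Do the maps describe the restrictions themselves, then, or do they depend on the demand to succeed on texts which no machine can produce?

For unrestricted explanatory learning, computable texts and arbitrary texts give the same power [3]. For unrestricted **Bc**-learning they do not [5,9] (see also [4]), although Beros [2] showed that limit-computable texts are as demanding as arbitrary ones for uniformly enumerable classes. To our knowledge, the relations between restricted **Bc**-learners on computable texts have not been studied.

**Our Contribution** We determine the three maps for computable texts, see Figure 1. The main findings are as follows.

- Monotone learning no longer implies non-U-shaped learning. One class is learnable by a monotone set-driven learner and by a cautious set-driven learner, but by no non-U-shaped learner (Theorems 3 and 5).
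- The set-driven criteria which coincide in [8] split into four levels: semantically conservative, cautious, target-cautious and unrestricted learning (Section 3). The lowest level has exactly the power that all four have on arbitrary texts.
- Two non-trivial inclusions survive, with proofs that avoid locking sequences. Monotone set-driven learners and target-cautious Gold-style learners can both be replaced by cautious learners of the same kind (Theorems 5 and 11).
- Both cautious and unrestricted learners need the order of the data (Theorem 13).

| Learners | Maximal chains of learning power |
|---|---|
| (a) Gold-style | **SMon** < **Mon** < **T** |
| | **SMon** < **SemConv** < **NU** < **T** |
| | **SMon** < **SemConv** < **Caut** = **Caut**$_{\mathbf{Tar}}$ < **T** |
| (b) Partially set-driven | **SMon** < **Mon** < **T** |
| | **SMon** < **SemConv** < **NU** < **T** |
| | **SMon** < **SemConv** < **Caut** < **Caut**$_{\mathbf{Tar}}$ < **T** |
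| (c) Set-driven | **SMon** < **Mon** < **Caut** < **Caut**$_{\mathbf{Tar}}$ < **T** |
| | **SMon** < **SemConv** = **NU** < **Caut** < **Caut**$_{\mathbf{Tar}}$ < **T** |

Fig. 1: The maps for **Bc**-learning from computable texts, where < is proper inclusion. In all three maps, **WMon** = **SemConv** = **SemWb**. Within each map, restrictions which share no chain are incomparable.

**Future Work** Like [8], we leave decisiveness aside. We also do not determine whether Gold-style non-U-shaped learners gain power from computable texts. Their position in the map does not depend on this.

**Structure of the Work** Section 2 fixes notation. Sections 3, 4 and 5 establish the set-driven, partially set-driven and Gold-style map, respectively.

## 2 Preliminaries

### 2.1 Mathematical Notation

We fix an acceptable numbering $(\varphi_e)_{e\in\mathbb N}$ of the partial computable functions and a computable pairing function $\langle\cdot,\cdot\rangle$. Let $W_e=\mathrm{dom}(\varphi_e)$, and let $W_e^s$ be the finite part of $W_e$ enumerated within $s$ steps. Finite sets and sequences are identified with their codes, and $<$ compares sequences by code.

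A *language* is a recursively enumerable (r.e.) subset of $\mathbb N$. A *text* for $L$ is a function $T\colon\mathbb N\to\mathbb N\cup\{\#\}$ whose *content*, the range without $\#$, is $L$. We write $T[n]$ for its initial segment of length $n$ and $L_\#^*$ for the finite sequences over $L\cup\{\#\}$.

Throughout, we use the busy-beaver-like function $f(x)=\lim_s f_s(x)$, where

$$f_s(x)=\max\big(\{0\}\cup\{\varphi_e(y)\mid e,y\le x \text{ and } \varphi_e(y)\text{ halts within } s\text{ steps}\}\big).$$

The value $f_s(x)$ is computable and non-decreasing in both $s$ and $x$. Every total computable $g$ satisfies $g(x)\le f(x)$ for almost all $x$.

### 2.2 Language Learning in the Limit

A *learner* is a partial computable function $h$. On a text $T$, put $D_n=\mathrm{content}(T[n])$. The $n$-th output of $h$ is

- $h(T[n])$ for a *Gold-style* learner (**G**),
- $h(D_n,n)$ for a *partially set-driven* learner (**Psd**),
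- $h(D_n)$ for a *set-driven* learner (**Sd**).

We regard each kind as a special case of the preceding one. We set $W^s_{h(\sigma)}=\emptyset$ unless $h(\sigma)$ halts within $s$ steps, so an undefined output denotes $\emptyset$. We define learners by describing a uniform enumeration of their hypotheses.

Let $H_n$ be the language denoted by the $n$-th output, and let $L=\mathrm{content}(T)$. The criterion **Bc** requires all outputs to be defined and $H_n=L$ for almost all $n$. The restrictions are those of [8], where their origins are given. All indices are universally quantified.

| Restriction | Condition |
|---|---|
| non-U-shaped, **NU** | $i\le j\le k\wedge H_i=H_k=L\Rightarrow H_j=L$ |
| strongly monotone, **SMon** | $i<j\Rightarrow H_i\subseteq H_j$ |
| monotone, **Mon** | $i<j\Rightarrow H_i\cap L\subseteq H_j$ |
| weakly monotone, **WMon** | $i<j\wedge D_j\subseteq H_i\Rightarrow H_i\subseteq H_j$ |
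| semantically conservative, **SemConv** | $i<j\wedge D_j\subseteq H_i\Rightarrow H_i=H_j$ |
| semantically witness-based, **SemWb** | $i<k\le j\wedge H_i\ne H_k\Rightarrow (D_j\cap H_j)\setminus H_i\neq\emptyset$ |
| cautious, **Caut** | $i<j\Rightarrow\neg(H_j\subsetneq H_i)$ |
| target-cautious, **Caut**$_{\mathbf{Tar}}$ | $\neg(L\subsetneq H_i)$ |

The symbol **T** stands for no restriction and is omitted from names of criteria. We do not list consistency, since adding the data to each hypothesis shows that it has the power of **T**.

For $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$, a $\beta$-learner $\mathbf{Txt}\beta\delta\mathbf{Bc}$-*learns* $L$ if it satisfies $\delta$ and **Bc** on all texts for $L$. It $\mathbf{RecTxt}\beta\delta\mathbf{Bc}$-*learns* $L$ if it does so on all computable texts for $L$. Square brackets around a criterion denote the collection of classes learnable by a single learner. We use one result of Doskoč and Kötzing [8, Theorem 2], which builds on [7]:

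$$[\mathbf{TxtSdBc}]=[\mathbf{TxtSdSemWbBc}].\tag{1}$$

### 2.3 Locking Sequences

A sequence $\sigma\in L_\#^*$ is *correct* for $h$ on $L$ if $W_{h(\sigma)}=L$. It is a **Bc**-*locking sequence* if $\sigma\tau$ is correct for all $\tau\in L_\#^*$. A learner which **TxtGBc**-learns $L$ has such a sequence [3,11].

Suppose that $h$ learns $L$ from computable texts only. Every $\sigma\in L_\#^*$ extends to a computable text for $L$, so it has a correct extension. Violations of our restrictions occur on finite initial segments, so a restriction obeyed on the computable texts for $L$ is obeyed on all texts for $L$. We use these facts freely, along with two consequences.

- If $h$ is cautious or weakly monotone, then it is target-cautious. Indeed, a proper superset of $L$ could not be followed by a correct hypothesis.
- If $h$ is non-U-shaped or weakly monotone, then every correct sequence is a **Bc**-locking sequence. For **NU** this holds because correct extensions exist. For **WMon**, all later hypotheses contain $L$, and target-cautiousness applies.

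Together with the definitions, this gives the *trivial implications*: **SMon** implies **Mon** and **WMon**; **SemWb** implies **SemConv** and **Caut**; **SemConv** implies **WMon**; **WMon** implies **NU**; and **Caut** implies **Caut**$_{\mathbf{Tar}}$.

## 3 Set-Driven Map

On arbitrary texts, only **Mon** and **SMon** restrict set-driven learners [8]. We first identify the criteria that gain nothing from computable texts. The next proof adapts a search for locking sequences from [6], which is credited to Sanjay Jain.

**Lemma 1.** *Let $h$ $\mathbf{RecTxtGCaut_{Tar}Bc}$-learn $\mathcal L$ and have a **Bc**-locking sequence for every $L\in\mathcal L$. Then $\mathcal L\in[\mathbf{TxtSdBc}]$.*

*Proof.* Define

$$W_{h'(D)}=\bigcup_{\substack{\sigma\in D_\#^*\\ D\subseteq W_{h(\sigma)}}}\Big(W_{h(\sigma)}\cap\bigcap_{\substack{\rho\in D_\#^*\\ \rho<\sigma}}\ \bigcup_{\tau\in D_\#^*}W_{h(\rho\tau)}\Big).$$

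Let $L\in\mathcal L$ have the **Bc**-locking sequence $\sigma_0$. Choose a finite $E\subseteq L$ containing $\mathrm{content}(\sigma_0)$ and, for every $\rho<\sigma_0$ in $L_\#^*$,

- the content of a correct extension of $\rho$, and
- an element of $L\setminus W_{h(\rho)}$, if there is one.

Let $E\subseteq D\subseteq L$ with $D$ finite. The term for $\sigma_0$ equals $L$. A term for $\sigma>\sigma_0$ is contained in $L$, because $\rho=\sigma_0$ occurs in its intersection. A term for $\sigma<\sigma_0$ occurs only if $L\subseteq W_{h(\sigma)}$, and then $W_{h(\sigma)}=L$ by target-cautiousness. Thus $W_{h'(D)}=L$. □

**Theorem 2.** *For every $\beta$ and every $\delta\in\{\mathbf{WMon},\mathbf{SemConv},\mathbf{SemWb}\}$, we have*

$$[\mathbf{RecTxt}\beta\delta\mathbf{Bc}]=[\mathbf{RecTxtSdNUBc}]=[\mathbf{TxtSdBc}].$$

*Furthermore, $[\mathbf{RecTxt}\beta\mathbf{SMonBc}]=[\mathbf{TxtSdSMonBc}]$.*

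*Proof.* Weakly monotone learners satisfy the assumptions of Lemma 1. A non-U-shaped set-driven learner has a **Bc**-locking sequence $\sigma$ for each target. It is correct once it has seen $\mathrm{content}(\sigma)$, so it succeeds on all texts. The converse inclusions follow from Equation (1) and the trivial implications.

If $h$ is strongly monotone on $L$, all its hypotheses on $L_\#^*$ are subsets of $L$, and one of them is $L$. Hence $W_{h'(D)}=\bigcup_{\sigma\in D_\#^*}W_{h(\sigma)}$ defines a strongly monotone set-driven learner which succeeds on all texts for $L$. □

Monotone learners do gain power. A computable text cannot postpone its elements for too long, so a learner may err whenever they have been postponed for longer than $f$ permits. This happens after every finite sequence, so the learner does without a locking sequence.

**Theorem 3.** *There is a uniformly r.e. class of infinite languages in $[\mathbf{RecTxtSdMonBc}]$ which is neither in $[\mathbf{RecTxtGNUBc}]$ nor in $[\mathbf{TxtGBc}]$.*

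*Proof.* For $k=\langle e,j\rangle$, let $V_k=\{n\mid\langle k,n\rangle\in W_e\}$, and define $V_k^s$ likewise from $W_e^s$. Put $r_0(k)=0$. If $f_{s+1}(k)\ne f_s(k)$, put $r_{s+1}(k)=s+1$. Otherwise, let $r_{s+1}(k)$ be the least $n\in V_k^s$ with $r_s(k)\le n\le s$, or $r_s(k)$ if there is no such $n$.

We have $r_s(k)\le s$, and $r_s(k)$ is non-decreasing in $s$. Once $f_s(k)$ has settled, it changes at most once more. Its limit $r(k)$ satisfies

$$f_i(k)<f(k)\ \Rightarrow\ i<r(k),\tag{2}$$

$$V_k\text{ is infinite}\ \Rightarrow\ r(k)\in V_k.\tag{3}$$

Let $a_k=\langle k,0\rangle$, $c_{k,i}=\langle k,i+1\rangle$ and $C_k=\{c_{k,i}\mid i\in\mathbb N\}$. The set $R=\{c_{k,i}\mid i<r(k)\}$ is r.e. Our class consists of

$$L_\infty=R\cup\{a_k\mid k\in\mathbb N\}\qquad\text{and}\qquad L_k=(L_\infty\setminus\{a_k\})\cup C_k\quad(k\in\mathbb N).$$

Consider the set-driven learner $h$ with

$$W_{h(D)}=R\ \cup\ \{a_k\mid D\cap C_k\subseteq R\}\ \cup\ \{c_{k,i}\mid a_k\notin D\wedge\exists j\colon c_{k,j}\in D\wedge f_i(k)\le j\}.$$

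Let $L$ be in the class. Call $k$ *ordinary* if $a_k\in L$. At most one $k$ is not ordinary.

We first show that $h$ is monotone on $L$. For ordinary $k$, we have $L\cap C_k\subseteq R$, so every hypothesis contains $a_k$ and $L\cap C_k$. If $k$ is not ordinary, then $a_k$ never appears, and $W_{h(D)}\cap C_k$ grows with $D$.

Now let $T$ be a computable text for $L$. If $k$ is not ordinary, some $c_{k,j}$ with $j\ge\max\{r(k),f(k)\}$ appears. From then on, all hypotheses contain $C_k$ and omit $a_k$.

It remains to exclude elements of $C_k\setminus R$ for ordinary $k$. For such $k$, let $g(k)$ be the least number exceeding all $j$ for which $c_{k,j}$ precedes the first $a_k$ in $T$. Put $g(k)=0$ if $k$ is not ordinary. Then $g$ is total and computable. If $k$ is ordinary with $g(k)\le f(k)$, every $c_{k,i}$ in the third term satisfies $f_i(k)\le j<g(k)\le f(k)$, so it lies in $R$ by (2). For the finitely many other ordinary $k$, the third term contributes nothing once $a_k$ has appeared. Hence $h$ is eventually correct on $T$.

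For the negative claims, it suffices by Section 2.3 to show that no learner $h'$ which learns the class from computable texts has a **Bc**-locking sequence $\sigma$ for $L_\infty$. Assume otherwise, and choose $e$ with

$$W_e=\big\{\langle k,n\rangle\ \big|\ \exists\tau\in(L_k\setminus\{c_{k,i}\mid i\ge n\})_\#^*\colon c_{k,n}\in W_{h'(\sigma\tau)}\big\}.$$

Take $k=\langle e,j\rangle$ with $a_k\notin\mathrm{content}(\sigma)$. Then $\sigma$ is a sequence over $L_k$, so it has an extension which is correct for $L_k$. This extension shows that $V_k$ contains almost all $n$. By (3), $r(k)\in V_k$. A witness $\tau$ for this is a sequence over $L_\infty$, and $W_{h'(\sigma\tau)}$ contains $c_{k,r(k)}\notin L_\infty$. This contradicts the choice of $\sigma$. □

Monotone set-driven learners can nevertheless be made cautious. We use a selection procedure which we need again in Section 5.

Fix a computable array of finite sets $A_j^s$, increasing in $s$, and put $A_j=\bigcup_sA_j^s$. Given a finite set $D$ and a finite list $J$ of indices, start with $F_0=D$. The *leader at stage $s$* is the first entry $j$ of $J$ with $D\subseteq A_j^s$. If it exists and $F_s\subseteq A_j^s$, we *update* by setting $F_{s+1}=A_j^s$. This counts as an update even if the set does not change. Otherwise, $F_{s+1}=F_s$. The set $Z(D,J)=\bigcup_sF_s$ is uniformly r.e.

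**Lemma 4.**

1. *Suppose that every entry $j$ of $J$ with $D\subseteq A_j$ satisfies $A_j\subseteq L$, and that the first such entry exists and satisfies $A_j=L$. Then $Z(D,J)=L$.*
2. *Let $D\subseteq D'$. Suppose that, for every entry $j$ of $J$ with $D'\subseteq A_j$, the lists $J$ and $J'$ agree up to and including $j$. Then $Z(D',J')$ is not a proper subset of $Z(D,J)$.*

*Proof.* Let $j$ be the first entry of $J$ with $D\subseteq A_j$. It is the leader at almost all stages. Hence, if there are infinitely many updates, then $Z(D,J)=A_j$. Moreover,

$$Z(D,J)\subseteq A_j\ \Rightarrow\ Z(D,J)=A_j.\tag{4}$$

Indeed, if there were only finitely many updates, the final finite set would eventually lie in $A_j^s$ and cause another one.

Under the assumptions of the first claim, every $F_s$ lies in $L$, so (4) applies.

For the second claim, write $Z=Z(D,J)$ and $Z'=Z(D',J')$, and assume $Z'\subseteq Z$. We show $Z\subseteq Z'$, distinguishing by the updates made for $(D,J)$.

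*Case 1: There is no update.* Then $Z=D\subseteq D'\subseteq Z'$.

*Case 2: There is a last update, at stage $s$ with leader $j$.* Then $D'\subseteq Z'\subseteq Z=A_j^s$. The lists agree up to $j$, and at stage $s$ the sets of earlier entries do not even contain $D$. So $j$ is also the leader for $(D',J')$ at stage $s$. As $Z'\subseteq A_j^s$, an update takes place there too, and $Z\subseteq Z'$.

*Case 3: There are infinitely many updates.* Then $Z=A_j$ for the first entry $j$ of $J$ with $D\subseteq A_j$. Since $D'\subseteq A_j$, this is also the first entry of $J'$ whose set contains $D'$. By (4), $Z'=A_j$. □

We apply the procedure to hypotheses that pass a variant of the weak forward verification of [6]. To obtain lists that agree, we tie each hypothesis to an initial part of the sorted data.

**Theorem 5.** *We have $[\mathbf{RecTxtSdMonBc}]\subseteq[\mathbf{RecTxtSdCautBc}]$.*

*Proof.* Let $h$ $\mathbf{RecTxtSdMonBc}$-learn $\mathcal L$. Write $Q\sqsubseteq X$ if $Q\subseteq X$ and every element of $X\setminus Q$ exceeds every element of $Q$.

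Our indices are the pairs $j=(E,Q)$ of finite sets with $E\subseteq Q$. For such a pair, put $X_t=Q\cup W^t_{h(E)}$. Call $X_t$ *verified* if $Q\sqsubseteq X_t$ and $X_t\subseteq W_{h(D)}$ for all $D$ with $Q\subseteq D\subseteq X_t$. This condition is r.e. Let $A_j^s$ be the union of those $X_t$, $t\le s$, which are found to be verified within $s$ steps. As the $X_t$ form a chain, we have, for finite $D$,

$$Q\subseteq D\subseteq A_{(E,Q)}\ \Rightarrow\ Q\sqsubseteq D\ \wedge\ A_{(E,Q)}\subseteq W_{h(D)}.\tag{5}$$

Let $J(D)$ list the pairs with $E\subseteq Q\sqsubseteq D$, ordered first by $|Q|$ and then by the code of $E$. Define $W_{h'(D)}=Z(D,J(D))$.

To see that $h'$ is cautious, let $D\subseteq D'$, and let $(E,Q)$ be an entry of $J(D)$ with $D'\subseteq A_{(E,Q)}$. By (5), $Q\sqsubseteq D'$. Hence $J(D)$ and $J(D')$ agree up to this entry, and the second part of Lemma 4 applies.

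For convergence, let $T$ be a computable text for $L\in\mathcal L$. Choose finite sets $E\subseteq Q\sqsubseteq L$ with $W_{h(E)}=L$. By monotonicity, $L\subseteq W_{h(D)}$ for all finite $D$ with $Q\subseteq D\subseteq L$. So every $X_t$ is verified, and $A_{(E,Q)}=L$.

For large $n$, we have $Q\sqsubseteq D_n$, and the part of $J(D_n)$ up to $(E,Q)$ does not depend on $n$. Therefore, for large $n$, the first entry $j$ with $D_n\subseteq A_j$ exists and satisfies $L\subseteq A_j$. For large $n$ we also have $W_{h(D_n)}=L$, so by (5) every entry $j$ with $D_n\subseteq A_j$ satisfies $A_j\subseteq L$. The first part of Lemma 4 gives $W_{h'(D_n)}=L$. □

The next two separations are elementary. The first adapts a standard example (compare [12]). The second is an instance of the known gap between computable and arbitrary texts [5,9], and we only need that its learner is set-driven.

**Theorem 6.** *We have $[\mathbf{TxtSdBc}]\not\subseteq[\mathbf{RecTxtGMonBc}]$ and $[\mathbf{RecTxtSdBc}]\not\subseteq[\mathbf{RecTxtGCaut_{Tar}Bc}]$.*

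*Proof.* For the first claim, take $2\mathbb N$ and all finite sets containing $1$. This class is learned by conjecturing $D$ if $1\in D$, and $2\mathbb N$ otherwise. Any learner for it conjectures $2\mathbb N$ on some sequence $\sigma$ over $2\mathbb N$. It then conjectures $F=\mathrm{content}(\sigma)\cup\{1\}$ on some extension of $\sigma$ over $F$. For even $x\notin F$, this violates monotonicity on $F\cup\{x\}$.

For the second claim, take $\mathbb N$ and all sets $\mathbb N\setminus\{a\}$. A correct sequence for $\mathbb N$ is also a sequence over some $\mathbb N\setminus\{a\}$, so no learner for this class is target-cautious.

On input $D$, let $a=\min(\mathbb N\setminus D)$. Enumerate $\mathbb N\setminus\{a\}$, and enumerate $a$ as well if $|D|\le f_s(a)$ for some $s$. This learner succeeds on every text for a set $\mathbb N\setminus\{a\}$. On a computable text for $\mathbb N$, let $g(a)$ be the first position of $a$. The least number $a$ missing from $D_n$ tends to infinity. So, for almost all $n$, we have $|D_n|\le n\le g(a)\le f(a)$, and the hypothesis is $\mathbb N$. □

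It remains to separate target-cautious from cautious learning. We use that cautious learners still lock on decidable languages.

**Lemma 7.** *If $h$ $\mathbf{RecTxtGCautBc}$-learns a decidable language $L$, then $h$ has a **Bc**-locking sequence for $L$.*

*Proof.* Suppose that every $\sigma\in L_\#^*$ has an extension $\rho\in L_\#^*$ with $W_{h(\rho)}\not\subseteq L$. As $L$ is decidable, such a $\rho$ can be found effectively. Alternate between passing to such an extension and appending the next symbol of a fixed computable text for $L$. This yields a computable text on which $h$ errs infinitely often, a contradiction.

Hence there is a $\sigma$ all of whose extensions in $L_\#^*$ yield subsets of $L$. By cautiousness, any correct extension of $\sigma$ is a **Bc**-locking sequence. □

The following construction works in blocks. In block $k$, we force an opponent into $k+1$ potential errors which all lie on one text. Our learner makes potential errors too, but each text requires only one region of the block to be added to the language to repair them. We make these repairs for the first $k$ computable texts, and one error of the opponent survives.

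**Theorem 8.** *There is a class of infinite languages in $[\mathbf{RecTxtSdCaut_{Tar}Bc}]\setminus[\mathbf{RecTxtSdCautBc}]$.*

*Proof.* For every $e$, we construct a language $L_e$ which the set-driven learner $\varphi_e$ does not learn cautiously from computable texts. We then give one learner for all $L_e$. Fix $e$ and write $M(D)=W_{\varphi_e(D)}$.

*Blocks.* The *nodes* of block $k$ are the sequences of natural numbers of length at most $k+1$. Those of length $k+1$ are its *leaves*, and the others are *inner* nodes. We identify a leaf $v$ with the number $\langle e,\langle k,v\rangle\rangle$. A leaf is *below* each of its prefixes.

Work on block $k$ starts when a finite set $B_k$ of leaves of earlier blocks has been defined, where $B_0=\emptyset$. For each node $v$ we try to compute a finite non-empty set $S_v$ of leaves below $v$. For a leaf, $S_v=\{v\}$ is available from the start. For an inner node $v$, we search at stages $s=0,1,\dots$ for $n,m\le s$ such that

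- (S1) $m>n+1$ and $m>f_s(n+1)$;
- (S2) $S_{v0},\dots,S_{v(n+1)}$ and $S_{vm}$ have been defined before stage $s$;
- (S3) for $S=S_{v0}\cup\dots\cup S_{vn}\cup S_{vm}$, an element of $S_{v(n+1)}$ is enumerated into $M(B_k\cup S)$ within $s$ steps.

At the first successful stage $s_v$, we take the least such pair $(n_v,m_v)$, put $S_v=S$ and end the search. By recursion on the height of $v$, it is decidable whether the search has ended by a given stage. For inner $v$, let $X_v$ be the r.e. union of those $S_{vi}$, $i\in\mathbb N$, which are ever defined.

*Regions.* Block $k$ is *finished* once $S_v$ is defined at its root. Its *path* then consists of the root $v_0$ and the nodes $v_{r+1}=v_rm_{v_r}$ for $r\le k$. The sets $S_{v_r}$ decrease with $r$, and $S_{v_r}$ is exactly the part of $S_{v_0}$ below $v_r$.

For $r\le k$, *region* $r$ is the set of leaves below $v_r$ but not below $v_{r+1}$. The child $n_{v_r}+1$ of $v_r$ contributes nothing to $S_{v_r}$. Hence, using (S3), we have the following.

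- (R1) $M(B_k\cup S_{v_r})$ contains a leaf of region $r$ outside $S_{v_0}$.
- (R2) $X_{v_r}$ is contained in the union of $S_{v_0}$ and region $r$.

Read each $\varphi_i$ as a possibly partial text. A region of the finished block $k$ is *open* if there are $i<k$ and $t$ such that $\varphi_i(0),\dots,\varphi_i(t)$ are defined, $\varphi_i(t)$ is the first leaf of block $k$ among them, and $\varphi_i(t)$ lies in this region. Being open is r.e. At most $k$ of the $k+1$ regions are open.

Let $P$ be the union, over all finished blocks, of the root set $S_{v_0}$ and the open regions. When block $k$ is finished, let $B_{k+1}$ consist of $B_k\cup S_{v_0}$ and all $x\le k$ lying in a region of a block $k'\le k$ that is found to be open within $k$ steps. Then $P$ is r.e. uniformly in $e$, and every defined $B_k$ is a subset of $P$.

*The language $L_e$.* We distinguish two cases.

*Case 1: Every block is finished.* Let $L_e=P=\bigcup_kB_k$. The chains

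$$B_k\subseteq B_k\cup S_{v_k}\subseteq\dots\subseteq B_k\cup S_{v_0}\subseteq B_{k+1}$$

together form a computable chain. So some computable text for $P$ has each of these sets as the content of an initial segment. Every block $k$ has a region $r$ which is not open, and (R1) gives $M(B_k\cup S_{v_r})\not\subseteq P$. Thus $\varphi_e$ errs infinitely often on this text.

*Case 2: There is a least unfinished block $k$.* As the block has finite depth, it has an inner node $u$ such that $S_u$ is undefined but all $S_{ui}$ are defined. Fix such a $u$, and let $L_e=B_k\cup X_u$. This language is infinite and decidable.

Suppose that $\varphi_e$ learns $L_e$ cautiously from computable texts. By Lemma 7, there is an $n$ such that $M(D)=L_e$ for all finite $D$ with $B_k\cup S_{u0}\cup\dots\cup S_{un}\subseteq D\subseteq L_e$. With any $m>\max\{n+1,f(n+1)\}$, conditions (S1)–(S3) hold at all large stages. So $S_u$ is defined, a contradiction.

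*The learner.* Let $\sigma$ be a sequence whose content is non-empty and consists of leaves belonging to a single $e$. On all other inputs we conjecture $\emptyset$. Let $k$ be the largest block that $\sigma$ meets. The *node of $\sigma$* is the longest common prefix $v$ of the leaves of block $k$ in $\sigma$. If $v$ is inner, let $I$ be the set of those $i$ for which $\sigma$ contains a leaf below $vi$.

We say that $\sigma$ *triggers* if $v$ is inner and there is an $s$ such that the search for $S_v$ has not ended before stage $s$ and

$$\max I\le f_s(\min(\mathbb N\setminus I)).$$

We call $\sigma$ *safe* if block $k$ is finished and one of the following holds.

1. The node $v$ is on the path, and $\sigma$ does not trigger.
2. The longest prefix of $v$ on the path is $v_r$ with $r\le k$, and region $r$ is open.

Triggering is r.e., and it is decidable once $S_v$ is known to be defined. Hence being safe is r.e. The hypothesis $h(\sigma)$ waits until $B_k$ is defined and then enumerates

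$$B_k,\qquad X_v\ \text{ if }\sigma\text{ triggers},\qquad P\ \text{ if }\sigma\text{ is safe}.$$

It depends only on $\mathrm{content}(\sigma)$, so $h$ is set-driven.

If $\sigma$ is safe, then $W_{h(\sigma)}=P$. Under the first condition this is immediate. Under the second it follows from (R2) if $v=v_r$, and otherwise all leaves below $v$ lie in the open region $r$.

The rest of the proof uses only two properties of triggering.

- (T1) Suppose that $\sigma$ triggers, $S_v$ is defined, and the first leaf of block $k$ in $\sigma$ is below $vm_v$. Then $\sigma$ contains a leaf below $v$ which is neither in $S_v$ nor below $vm_v$.
- (T2) In Case 2, almost all initial segments of any computable text for $L_e$ have node $u$ and trigger.

For (T1), note that $m_v\in I$. If $n_v+1\notin I$, then every $s\le s_v$ satisfies

$$f_s(\min(\mathbb N\setminus I))\le f_{s_v}(n_v+1)<m_v\le\max I,$$

so $\sigma$ does not trigger. Hence $\sigma$ contains a leaf below $v(n_v+1)$, as required.

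For (T2), the node is $u$ as soon as leaves below two children of $u$ have appeared. Let $g(j)$ be the largest $i$ such that a leaf below $ui$ appears no later than the first leaf below $uj$. This function is total and computable. Along the text, $j=\min(\mathbb N\setminus I)$ tends to infinity, so eventually $\max I\le g(j)\le f(j)$. Since the search for $S_u$ never ends, the segment triggers.

*Verification in Case 1.* Safe sequences yield $P$. All other hypotheses meet only finitely many blocks, whereas $P$ meets all of them. So $h$ is target-cautious.

Let $T=\varphi_i$ be a text for $P$. Almost all of its initial segments $\sigma$ have a largest block $k>i$, and we show that these are safe. Let $x$ be the first leaf of block $k$ in $T$. It is below the node $v$ of $\sigma$. If $x$ lies in a region, then that region is open.

- If $v$ is off the path, and $v_r$ is its longest prefix on the path, then $x$ lies in region $r$. So $\sigma$ is safe.
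- If $v$ is on the path and $\sigma$ does not trigger, then $\sigma$ is safe by definition.
- Let $v=v_r$ and let $\sigma$ trigger, so that $r\le k$. If $x$ lies in region $r$, this region is open. Otherwise $x$ is below $v_{r+1}$. By (T1), $\sigma$ then contains a leaf of region $r$ outside $S_{v_0}$. This leaf belongs to $P$, so again region $r$ is open. Either way, $\sigma$ is safe.

*Verification in Case 2.* A sequence over $L_e$ which avoids block $k$ yields a hypothesis which avoids block $k$. A sequence which meets block $k$ is not safe, and its node extends $u$. If the node is $u$, the hypothesis is a subset of $L_e$. Otherwise, all leaves of block $k$ in the hypothesis are below a single child of $u$. So no hypothesis properly contains $L_e$. By (T2), almost all hypotheses on a computable text equal $B_k\cup X_u=L_e$. □

This establishes Figure 1(c). The inclusions come from the trivial implications and Theorems 2 and 5. Theorems 3, 6 and 8 give

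$$\mathbf{Mon}\not\subseteq\mathbf{NU},\qquad\mathbf{SemConv}\not\subseteq\mathbf{Mon},\qquad\mathbf{Caut_{Tar}}\not\subseteq\mathbf{Caut},\qquad\mathbf T\not\subseteq\mathbf{Caut_{Tar}}.$$

Any further inclusion would contradict one of these.

## 4 Partially Set-Driven Map

Theorem 2 and several separations from Section 3 already cover partially set-driven learners. To transfer Theorem 8, we use the familiar observation that the counter is of no help on infinite languages.

**Lemma 9.** *Let $\delta\in\{\mathbf T,\mathbf{Caut}\}$. Every class of infinite languages in $[\mathbf{RecTxtPsd}\delta\mathbf{Bc}]$ is in $[\mathbf{RecTxtSd}\delta\mathbf{Bc}]$.*

*Proof.* Given $h$, put $h'(D)=h(D,|D|)$. Deleting pauses and repetitions from a computable text $T$ for an infinite language gives a computable text $T'$ for it. The $n$-th output of $h'$ on $T$ is the $|D_n|$-th output of $h$ on $T'$. As $|D_n|$ is non-decreasing and unbounded, **Bc** and **Caut** are preserved. □

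The counter does help with finite languages. The second claim below uses a diagonalization in the style of Angluin's separation of conservative learning [1].

**Theorem 10.** *We have $[\mathbf{RecTxtPsdCaut_{Tar}Bc}]\not\subseteq[\mathbf{RecTxtPsdCautBc}]$. Furthermore, some class in $[\mathbf{TxtPsdMonBc}]\cap[\mathbf{TxtPsdNUBc}]$ is not in $[\mathbf{RecTxtGCaut_{Tar}Bc}]$.*

*Proof.* The first claim follows from Theorem 8 and Lemma 9.

For the second, let $C_e=\{\langle e,x\rangle\mid x\in\mathbb N\}$. Search for a sequence $\sigma_e$ over $C_e$ with $\emptyset\ne\mathrm{content}(\sigma_e)\subsetneq W_{\varphi_e(\sigma_e)}$. If the search succeeds, let $L_e=\mathrm{content}(\sigma_e)$, and note that $\varphi_e$ is not target-cautious on $L_e$. Otherwise let $L_e=C_e$, which $\varphi_e$ then does not learn from any text.

On $(D,t)$ with $\emptyset\neq D\subseteq C_e$, conjecture $\mathrm{content}(\sigma_e)$ if the search succeeds within $t$ steps, and $C_e$ otherwise. On other inputs, conjecture $\emptyset$. On a text for $L_e$, the hypotheses are first $\emptyset$, then possibly $C_e$, and from some point on $L_e$. This is monotone and non-U-shaped. □

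This establishes Figure 1(b). The inclusions come from the trivial implications and Theorem 2. All others are excluded by

$$\mathbf{SemConv}\not\subseteq\mathbf{Mon},\qquad \mathbf{Mon},\mathbf{Caut}\not\subseteq\mathbf{NU},\qquad\mathbf{Mon},\mathbf{NU}\not\subseteq\mathbf{Caut_{Tar}}\tag{6}$$

together with $\mathbf{Caut_{Tar}}\not\subseteq\mathbf{Caut}$. The three parts of (6) follow from Theorem 6, from Theorems 3 and 5, and from Theorem 10, respectively.

## 5 Gold-Style Learning Map

The separations in (6) were proved against Gold-style learners, so they hold here as well. Only the relation between cautious and target-cautious learning remains. In contrast to the other two maps, these coincide. A Gold-style learner can run the selection procedure on just the hypotheses made along the given text, and only finitely many of those are wrong.

**Theorem 11.** *We have $[\mathbf{RecTxtGCaut_{Tar}Bc}]=[\mathbf{RecTxtGCautBc}]$.*

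*Proof.* Let $h$ $\mathbf{RecTxtGCaut_{Tar}Bc}$-learn $\mathcal L$. Use finite sequences as indices, with $A_\rho^s=W^s_{h(\rho)}$. Let $J(\sigma)$ list the prefixes of $\sigma$, including $\sigma$, by increasing length. Put

$$W_{h'(\sigma)}=Z(\mathrm{content}(\sigma),J(\sigma)).$$

As $J(\sigma\tau)$ extends $J(\sigma)$, the second part of Lemma 4 shows that $h'$ is cautious.

Let $T$ be a computable text for $L\in\mathcal L$. Only finitely many hypotheses of $h$ on $T$ are wrong, and by target-cautiousness each of them misses an element of $L$. So, for large $n$, every prefix $\rho$ of $T[n]$ with $D_n\subseteq A_\rho$ has $A_\rho=L$, and $T[n]$ itself is such a prefix. The first part of Lemma 4 gives $W_{h'(T[n])}=L$. The converse inclusion is trivial. □

This establishes Figure 1(a). It also shows that the additional power of target-cautious learners requires undecidable languages.

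**Corollary 12.** *Every class of decidable languages in $[\mathbf{RecTxtGCaut_{Tar}Bc}]$ is in $[\mathbf{TxtSdBc}]$.*

*Proof.* Apply Theorem 11, Lemma 7 and Lemma 1, in this order. □

Finally, we turn to the order of the data. On arbitrary texts, cautious learners can be made set-driven and unrestricted learners can be made partially set-driven [6]. On computable texts, one class refutes both statements.

**Theorem 13.** *There is a class of infinite languages in $[\mathbf{RecTxtGCautBc}]\setminus[\mathbf{RecTxtPsdBc}]$.*

*Proof.* We repeat the construction of Theorem 8 with two changes.

- Condition (S1) becomes $m=n$. Thus $S_v=S_{v0}\cup\dots\cup S_{vn_v}$, and the path follows the last of these children.
- A sequence $\sigma$ triggers if its node $v$ is inner and $\max I>i_0$, where the first leaf of block $k$ in $\sigma$ is below $vi_0$. This is decidable, but it depends on the order of $\sigma$.

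The child $n_v+1$ still contributes nothing to $S_v$, so (R1) and (R2) hold.

We claim that the set-driven learner $\varphi_e$ does not learn $L_e$ from computable texts, cautiously or otherwise. In Case 1 the argument is unchanged. In Case 2, the sets $E_n=B_k\cup S_{u0}\cup\dots\cup S_{un}$ form a computable chain with union $L_e$. If $\varphi_e$ learned $L_e$, then $M(E_n)=L_e$ for some $n$. The search for $S_u$ would then succeed, a contradiction. By Lemma 9, the class $\{L_e\mid e\in\mathbb N\}$ is not in $[\mathbf{RecTxtPsdBc}]$.

It remains to check the two properties of triggering. In (T1), we have $i_0=m_v=n_v$. So $\sigma$ contains a leaf below some $vi$ with $i>n_v$, and this leaf is neither in $S_v$ nor below $vm_v$. Property (T2) holds because, once the node is $u$, the value $i_0$ is fixed while $\max I$ tends to infinity.

Hence the verification in Theorem 8 applies and shows that the class is in $[\mathbf{RecTxtGCaut_{Tar}Bc}]$. By Theorem 11, it is in $[\mathbf{RecTxtGCautBc}]$. □

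## References

1. Angluin, D.: Inductive inference of formal languages from positive data. Information and Control **45**, 117–135 (1980)
2. Beros, A.A.: Learning theory in the arithmetic hierarchy. Journal of Symbolic Logic **79** (2014). arXiv:1302.7069
3. Blum, L., Blum, M.: Toward a mathematical theory of inductive inference. Information and Control **28**, 125–155 (1975)
4. Case, J.: The power of vacillation in language learning. SIAM Journal on Computing **28**, 1941–1969 (1999)
5. Case, J., Lynes, C.: Machine inductive inference and language identification. In: International Colloquium on Automata, Languages and Programming (ICALP). pp. 107–115 (1982)
6. Doskoč, V., Kötzing, T.: Cautious limit learning. In: Algorithmic Learning Theory (ALT). PMLR **117**, 251–276 (2020)
7. Doskoč, V., Kötzing, T.: Normal forms for semantically witness-based learners in inductive inference. In: Computability in Europe (CiE). pp. 158–168 (2021)
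8. Doskoč, V., Kötzing, T.: Maps of restrictions for behaviourally correct learning. In: Computability in Europe (CiE) (2022)
9. Freivalds, R.: Recursiveness of the enumerating functions increases the inferrability of recursively enumerable sets. Bulletin of the EATCS **27**, 35–40 (1985)
10. Gold, E.M.: Language identification in the limit. Information and Control **10**, 447–474 (1967)
11. Jain, S., Osherson, D., Royer, J.S., Sharma, A.: Systems that Learn: An Introduction to Learning Theory. MIT Press, Cambridge (MA), Second Edition (1999)
12. Kötzing, T., Palenta, R.: A map of update constraints in inductive inference. Theoretical Computer Science **650**, 4–24 (2016)
13. Osherson, D.N., Weinstein, S.: Criteria of language learning. Information and Control **52**, 123–138 (1982)
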